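# The Makespan of Multi-Commodity Nash Flows Over Time: Polylogarithmic Bounds in the Hose Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the question of how long selfish traffic needs to clear a network, we study multi-commodity Nash flows over time with deterministic queuing. Let $Q$ be the number of nodes plus the ratio of the total capacity to the smallest capacity. Give each node one bound on both the volume it sends and the volume it receives, and suppose that a central planner can deliver every trip table within these bounds by time $H$. We prove that, in every directed network, every Nash flow for such a table released during $[0,H]$ finishes by time $O(H\log^3Q)$, regardless of the number of commodities. For a sum of $k$ tables, each with its own node bounds, the estimate grows by a factor $k$. Consequently, in two-way networks the makespan price of anarchy is $O(k\log^3Q)$ for trip tables of nonnegative rank $k$. On bounded-degree expanders with unit capacities and transit times it is polylogarithmic for all trip tables. Finally, we construct two-way networks with $Q=k^{O(1)}$ showing that the factor $k$ for sums of $k$ tables is necessary.

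## 1. Introduction

A road network that could clear its rush hour quickly under central control need not do so when drivers choose their own routes. Drivers ignore the delays they cause, and a stream held up at one junction may reach the next just in time to hold up another. It is therefore important to know when a well-dimensioned network also performs well without coordination.

We study this question in the *deterministic queuing model*. Traffic is a continuous flow, arcs have transit times and capacities, and excess flow waits in first-in-first-out (FIFO) queues. In a *Nash flow over time* all particles take fastest routes. The *makespan* is the arrival time of the last particle, and the *price of anarchy* compares the worst equilibrium makespan with the optimal one.

Sering [20] developed the arc-based theory of these equilibria for several commodities and asked for their price of anarchy. He also identified the main obstacle: a particle can be delayed by foreign flow that departs after it, so there is no global order in which to analyze the particles. For constant unending inflows, he showed how single-commodity methods still cover a common origin or a common destination.

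**Trip tables.** The volumes to be sent between all pairs of nodes form a matrix, the *trip table*. A common origin is a table with one nonzero row, and a common destination is a table with one nonzero column. Both have rank one. So does the simplest gravity model, in which the volume from $s$ to $t$ is proportional to the production of $s$ times the attraction of $t$. Such a table can have traffic between all pairs of nodes, with all the cyclic dependencies described in [20]. We show that in two-way networks low rank nevertheless guarantees efficient equilibria. This follows from a theorem for arbitrary directed networks in the *hose model*, where only the total volume leaving and entering each node is bounded.

### 1.1. Related work.

**Nash flows over time.** The queuing model goes back to Vickrey [23]. Koch and Skutella [15] described single-commodity equilibria by thin flows, and Cominetti, Correa and Larré [7] proved existence, also for several commodities. For one commodity with constant inflow, arrival times are unique [18], and thin flows can be computed in strongly polynomial time [6]. Multi-terminal variants are treated in [21]. With several commodities, uniqueness fails [14].

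**Price of anarchy.** For one commodity, Bhaskar, Fleischer and Anshelevich [2] obtained the makespan ratio $e/(e-1)$ after reducing capacities. Correa, Cristi and Oosterwijk [8] showed that reducing the inflow rate suffices, and that a monotonicity conjecture would make even this unnecessary. Chen, Deng and Wang [5] verified that conjecture for a class of series-parallel networks. The arguments of [2, 8] bound the queues seen by the last particle by telescoping the slopes of its arrival times along paths. They are the closest predecessors of our Lemma 3. Bounds for packets on linear multigraphs appear in [19], and bounds for instantaneous equilibria in [12]. We are not aware of a published polylogarithmic bound for multi-commodity Nash flows over time.

**Routing and queuing networks.** The hose model comes from network design [9, 10]. Routing through a random intermediate node is due to Valiant and Brebner [22], and product demands are used to measure the routing ability of general networks in [16, 17]. FIFO queues can be unstable at arbitrarily low load under adversarial injections [3]. In contrast, Bramson [4] proved stability of subcritical FIFO fluid networks of Kelly type with constant inputs, using an entropy function. Our estimate uses this entropy idea.

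### 1.2. Our contribution.

Let $n$ be the number of nodes, and let $Q$ be $n$ plus the total capacity divided by the smallest capacity. With unit capacities, $Q$ is the number of nodes and arcs.

Fix node weights such that a planner can deliver by time $H$ every table whose row and column sums are bounded by these weights. We prove that every Nash flow for such a table, released in any way during $[0,H]$, has makespan $O(H\log n\log^2Q)$ (Theorem 1). Thus selfish particles meet the planner's worst-case guarantee up to a polylogarithmic factor, in every directed network. The theorem also covers sums of tables and gives the following bounds.

| Network | Trip table | Price of anarchy |
|---|---|---|
| directed | supported on $k$ rows and columns in total | $O(k\log^2Q)$ |
| two-way | sum of $k$ nonnegative rank-one tables | $O(k\log n\log^2Q)$ |
| directed | sum of $k$ symmetric nonnegative rank-one tables | $O(k\log n\log^2Q)$ |
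| bounded-degree expander with unit capacities and transit times | arbitrary | $O(\log^4n)$ |

Theorem 2 shows that the loss of a factor $k$ for sums of $k$ hose tables is necessary. In particular, the price of anarchy in two-way networks can be $Q^{\Omega(1)}$. The same is true for rank-one tables in directed networks if symmetry is dropped. A factor $\log Q$ is necessary even for a common origin.

### 1.3. Outline.

Sections 2 to 4 define the model and the benchmark. In Section 5 we bound the queues that can hold back a set of particles, and in Section 6 we prove the makespan bound. Section 7 derives the bounds in the table, Section 8 contains the lower bounds, and Section 9 lists open problems.

## 2. Notation.

A *network* is a directed graph $G=(V,E)$ with $n\ge2$ nodes, transit times $\tau_e\ge0$ and capacities $\nu_e>0$. Parallel arcs are allowed. It is *two-way* if its arcs come in opposite pairs with equal transit time and capacity. For a vector $w$ and a set $A$ we write $w(A)=\sum_{a\in A}w_a$. We set

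$$\nu_{\min}:=\min_{e}\nu_e,\qquad Q:=n+\nu(E)/\nu_{\min}\ \ge 3 .$$

The arcs leaving and entering a node set $A$ are $\delta^+(A)$ and $\delta^-(A)$. Points in time are denoted by $\theta$, and particles are identified by their departure time $\phi$. We use the convention $0\ln0=0$. Constants hidden in $O(\cdot)$ are absolute, except in statements about expanders, where they depend on the degree and the expansion.

## 3. Flow dynamics and equilibria.

Each commodity $j\in J$ has an origin $s_j$, a destination $t_j\ne s_j$ reachable from it, and a bounded measurable inflow rate $r_j\colon[0,\infty)\to[0,\infty)$ with bounded support and positive integral. Commodities with the same origin and destination are merged, so $1\le|J|\le n^2$. This includes the inflows of [20], which are constant on an interval.

**Feasible flows.** A flow over time consists of bounded measurable rates $f^+_{j,e},f^-_{j,e}\ge0$ at which commodity $j$ enters and leaves arc $e$. Their integrals from time $0$ are $F^\pm_{j,e}$, and omitting $j$ means summing over commodities. Commodity $j$ enters at $s_j$ at rate $r_j$, is otherwise conserved at all nodes except $t_j$, and never leaves $t_j$. The *waiting time* and *exit time* of an arc are

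$$q_e(\theta):=\frac{F_e^+(\theta)-F_e^-(\theta+\tau_e)}{\nu_e},\qquad T_e(\theta):=\theta+\tau_e+q_e(\theta).$$

We require that $q_e\ge0$ and that, almost everywhere, $f_e^-(\theta+\tau_e)$ equals $\nu_e$ if $q_e(\theta)>0$ and $\min\{f_e^+(\theta),\nu_e\}$ otherwise. We also require the FIFO condition

$$F^-_{j,e}(T_e(\theta))=F^+_{j,e}(\theta).\tag{1}$$

It follows that $T_e$ is Lipschitz and nondecreasing, and that almost everywhere

$$T_e'=\begin{cases}f_e^+/\nu_e&\text{if }q_e>0,\\ \max\{1,f_e^+/\nu_e\}&\text{if }q_e=0.\end{cases}\tag{2}$$

The volume in the network is $W(\theta):=\sum_e(F_e^+(\theta)-F_e^-(\theta))$. It satisfies

$$\sum_e\nu_eq_e(\theta)\le W(\theta).\tag{3}$$

Once all flow has been released, $W$ is nonincreasing and $f_e^+\le\nu(E)$, so that $T_e'\le Q$.

**Nash flows.** The *earliest arrival time* $\ell_{s,v}(\phi)$ is the minimum, over all $s$-$v$-paths, of the composition of their exit time functions applied to $\phi$. It is $\infty$ if there is no path. Otherwise it is Lipschitz, nondecreasing and unbounded. Cycles never save time, so $\ell_{s,v}\le T_e\circ\ell_{s,u}$ for $e=uv$. We abbreviate $\ell_{j,v}:=\ell_{s_j,v}$ and call $e=uv$ *active* for $j$ and $\phi$ if $\ell_{j,v}(\phi)=T_e(\ell_{j,u}(\phi))<\infty$.

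**Definition 1.** A feasible flow is a *Nash flow over time* if the following holds for all $j$ and $e=uv$. Almost every $\theta$ with $f^+_{j,e}(\theta)>0$ equals $\ell_{j,u}(\phi)$ for some $\phi\ge0$ for which $e$ is active.

**Underlying static flows.** Put $x_{j,e}(\phi):=F^+_{j,e}(\ell_{j,u}(\phi))$ for $e=uv$. Arcs whose tail cannot be reached from $s_j$ carry no flow of commodity $j$, and we disregard them for that commodity. The following facts are standard [7, 20]. The appendix proves them for our inflow rates.

**Lemma 1.** *Every Nash flow over time has the following properties.*

1. *For $e=uv$ we have $x_{j,e}(0)=0$ and $x_{j,e}(\phi)=F^-_{j,e}(\ell_{j,v}(\phi))$. The vector $x_j(\phi)$ is a static $s_j$-$t_j$-flow of value $\int_0^\phi r_j$.*
2. *For almost all $\phi$ we have $x'_{j,e}=f^+_{j,e}(\ell_{j,u})\,\ell'_{j,u}=f^-_{j,e}(\ell_{j,v})\,\ell'_{j,v}$. If this number is positive, then $e$ is active and*
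$$\ell'_{j,u}>0,\qquad \ell'_{j,v}\ge x'_{j,e}/\nu_e,\qquad \ell'_{j,v}=T_e'(\ell_{j,u})\,\ell'_{j,u}.$$

In particular, if commodity $j$ is completely released by time $\alpha$, then all of it has arrived by time $\ell_{s_j,t_j}(\alpha)$.

## 4. Trip tables and the hose model.

A *table* is a nonnegative $V\times V$ matrix, and its *volume* is the sum of its entries. The *trip table* $D$ of an instance has entries $D_{s_jt_j}=\int r_j$ and is zero elsewhere.

**Definition 2.** A table $C$ is *$H$-routable* if there is a static flow that sends $C_{st}$ from $s$ to $t$ for all pairs, uses only paths of transit time at most $H$, and puts total load at most $H\nu_e$ on each arc $e$. Diagonal entries use empty paths.

A table is *bounded by* node weights $w\ge0$ if its row sum and its column sum at each node $v$ are at most $w_v$. The weights are *$H$-linked* if every table bounded by $w$ is $H$-routable.

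**The benchmark.** Let $\mathrm{OPT}$ be the optimal makespan of a planner who respects release times, transit times and capacities, but may store and reorder flow at will. The *price of anarchy* is the supremum of the makespans of Nash flows divided by $\mathrm{OPT}$.

We use two standard observations (cf. [11]). First, a table that can be delivered by time $H$ is $H$-routable: record the total volume sent along each path. Hence $D$ is $\mathrm{OPT}$-routable. Second, if $D$ is $H$-routable and released by time $H$, then $\mathrm{OPT}\le3H$. Indeed, hold all flow at the origins until time $H$ and then feed each path at a constant rate for $H$ time units.

By the two-phase routing of Valiant and Brebner [22], one routable table of rank one already yields linked weights.

**Lemma 2.** *Let $A$ be an $H$-routable table of rank one with row sums $a$ and column sums $b$.*

1. *If $A$ is symmetric, then $a$ is $2H$-linked.*
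2. *If the network is two-way, then $a+b$ is $6H$-linked.*

*Proof.* We have $A=ab^\top/M$, where $M$ is the volume of $A$. Given a table bounded by $w$, send a fraction $b_v/M$ of every trip through $v$. The first legs form a table dominated by $wb^\top/M$, and the second legs are dominated by its transpose.

In the first case take $w=a=b$. Then both dominating tables equal $A$.

In the second case, transposes of routable tables are routable. The table $bb^\top/M$ is $2H$-routable, since sending it through an intermediate node distributed as $a/M$ gives the legs $A^\top$ and $A$. Hence $(a+b)b^\top/M$ and its transpose are $3H$-routable. ∎

## 5. Queues along a front.

In this section and the next we fix a Nash flow over time. Imagine test particles that start simultaneously from a set of nodes and spread as fast as possible. We want to bound the total size of the queues they meet.

**Definition 3.** A *front* is a vector $\sigma\in[0,\infty)^V$ with $\sigma_v\le T_e(\sigma_u)$ for every arc $e=uv$.

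For a constant front, (3) gives the desired bound. A general front visits different arcs at different times, so the same flow may delay it repeatedly. The next lemma shows that this costs only a logarithmic factor.

**Lemma 3.** *Suppose that all flow is released by time $\alpha$, and let $\sigma\in[\alpha,\alpha+\Delta]^V$ be a front. Then*

$$\sum_{e=uv}\nu_e\,q_e(\sigma_u)\ \le\ 9\,W(\alpha)\ln Q+\frac{\nu_{\min}\Delta}{Q^4}.$$

The idea is that a growing queue spreads out the particles passing through it, and the slope $\ell'_{j,v}$ records the accumulated spreading. A particle that has fallen behind the front stays behind it, so logarithms of slopes telescope over the part of its journey ahead of the front. In an equilibrium there are at most $n^3$ slope functions, however many paths are used, and this limits the total spreading.

*Proof.* Write $Z$ for the left side and $W:=W(\alpha)$. We estimate

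$$I:=\sum_{e=uv}\int_\alpha^{\sigma_u}f_e^+(\theta)\ln T_e'(\theta)\,d\theta$$

in two ways.

*Summing by arcs.* By (2), almost everywhere $T_e'=1$ or $T_e'=f_e^+/\nu_e$. The integrand is therefore bounded, and $y\ln y\ge y-1$ gives $f_e^+\ln T_e'\ge\nu_e(T_e'-1)=\nu_eq_e'$. With (3) we obtain

$$I\ge Z-W.\tag{4}$$

*Summing by particles.* Split $f_e^+$ into commodities and substitute $\theta=\ell_{j,u}(\phi)$. By Lemma 1,

$$I=\sum_j\int_0^\infty g_j(\phi)\,d\phi,\qquad g_j:=\sum_{e=uv:\ u\in A_j}x'_{j,e}\,\big(\ln\ell'_{j,v}-\ln\ell'_{j,u}\big),$$

where

$$A_j(\phi):=\{u\ne t_j:\ \alpha<\ell_{j,u}(\phi)<\sigma_u\}.$$

Here and below, sums over arcs include only arcs with $x'_{j,e}>0$.

For almost every $\phi$, the flow $x'_j$ is conserved at all nodes of $A_j$. This includes $s_j$, which belongs to $A_j$ only if $\phi>\alpha$. Hence the same amount $X_j$ enters and leaves $A_j$, and the terms of internal arcs cancel:

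$$g_j=\sum_{e=uv\in\delta^+(A_j)}x'_{j,e}\ln\ell'_{j,v}\ -\sum_{e=uv\in\delta^-(A_j)}x'_{j,e}\ln\ell'_{j,v}.$$

Put $Y_j:=\sum_{u\in A_j}\ell'_{j,u}$ and suppose that $X_j>0$. On leaving arcs we have $\ell'_{j,v}\le Q\,\ell'_{j,u}\le QY_j$. On entering arcs we use $\ell'_{j,v}\ge x'_{j,e}/\nu_e$ and concavity of the logarithm. This gives

$$g_j\le X_j\ln(QY_j)+\sum_{e\in\delta^-(A_j)}x'_{j,e}\ln\frac{\nu_e}{x'_{j,e}}\le X_j\ln\frac{Q\,\nu(E)\,Y_j}{X_j}.$$

Since $\ln y\le9\ln Q-1+y/Q^9$ and $\nu(E)\le Q\nu_{\min}$, we conclude that

$$g_j\le(9\ln Q-1)X_j+\nu_{\min}Y_j/Q^7.\tag{5}$$

This also holds if $X_j=0$, because then $g_j=0$.

It remains to integrate (5). A node $u$ lies in $A_j$ only while $\ell_{j,u}$ lies in an interval of length at most $\Delta$. Hence $\sum_j\int Y_j\le n^3\Delta\le Q^3\Delta$.

Next, let $e=uv$ enter $A_j$ with $x'_{j,e}>0$. Then $e$ is active and $u\ne t_j$. If $\ell_{j,u}\ge\sigma_u$, we would get $\ell_{j,v}=T_e(\ell_{j,u})\ge T_e(\sigma_u)\ge\sigma_v$, contradicting $v\in A_j$. Thus $\ell_{j,u}\le\alpha<\ell_{j,v}$. By Lemma 1, the integral of $x'_{j,e}$ over all particles with this property is $F^+_{j,e}(\alpha)-F^-_{j,e}(\alpha)$. Therefore $\sum_j\int X_j\le W$.

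Altogether $I\le(9\ln Q-1)W+\nu_{\min}\Delta/Q^4$, and (4) finishes the proof. ∎

It follows that two well-connected sets cannot be kept apart for long.

**Lemma 4.** *Suppose that all flow is released by time $\alpha$. Let $S,U\subseteq V$, and suppose that some $H$-routable table of volume $\mu>0$ is supported on $S\times U$. If*

$$\mu\ge\frac{2H\nu_{\min}}{Q^4}\qquad\text{and}\qquad\Delta>2H\Big(1+\frac{9\,W(\alpha)\ln Q}{\mu}\Big),$$

*then $\ell_{s,t}(\alpha)\le\alpha+\Delta$ for some $s\in S$ and $t\in U$.*

*Proof.* The vector $\sigma_v:=\min\{\alpha+\Delta,\ \min_{s\in S}\ell_{s,v}(\alpha)\}$ is a front and equals $\alpha$ on $S$. If the claim fails, it equals $\alpha+\Delta$ on $U$. Every path $P$ of the routing then satisfies

$$\Delta=\sum_{e=uv\in P}(\sigma_v-\sigma_u)\le H+\sum_{e=uv\in P}q_e(\sigma_u).$$

We weight these inequalities by the path volumes and apply Lemma 3:

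$$\mu(\Delta-H)\le H\sum_{e=uv}\nu_eq_e(\sigma_u)\le9HW(\alpha)\ln Q+\mu\Delta/2 .$$

This contradicts the choice of $\Delta$. ∎

## 6. The makespan of multi-commodity Nash flows over time.

Lemma 4 connects some node of one heavy set to some node of another, whereas each commodity must reach its own destination. We close this gap by repeatedly halving a set of starting nodes. Let $h:=\lceil\log_2n\rceil$.

**Lemma 5.** *Let $w$ be node weights with $w(V)\ge3\mu>0$. Suppose that for every $\theta\ge\alpha$ and all sets $S,U$ of weight at least $\mu$, there are $s\in S$ and $t\in U$ with $\ell_{s,t}(\theta)\le\theta+\Delta$. Then there are sets $S^*,U^*$, each of weight less than $\mu$, such that*

$$\ell_{s,t}(\alpha)\le\beta:=\alpha+(2h+1)\Delta\qquad\text{for all }s\notin S^*,\ t\notin U^*.$$

*Proof.* For $A\subseteq V$, let $S_i(A)$ be the set of nodes that can be reached by time $\alpha+i\Delta$ when starting in $A$ at time $\alpha$.

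Suppose that $w(S_i(A))\ge\mu$. Starting in $S_i(A)$ at time $\alpha+i\Delta$, no node outside $S_{i+1}(A)$ can be reached within time $\Delta$. By assumption, the complement of $S_{i+1}(A)$ has weight less than $\mu$, so $w(S_{i+1}(A))\ge2\mu$. Split $A$ into two sets of at most $\lceil|A|/2\rceil$ nodes each. Since $S_{i+1}$ preserves unions, one of them, say $A'$, satisfies $w(S_{i+1}(A'))\ge\mu$.

As $A\subseteq S_0(A)$, after $h$ such steps we find in every set $A$ of weight at least $\mu$ a node $s$ with $w(S_h(\{s\}))\ge\mu$. The set $S^*$ of nodes without this property therefore has weight less than $\mu$.

Now let $U_i(A)$ be the set of nodes from which $A$ can be reached by time $\beta$ when starting at time $\beta-i\Delta$. Starting outside $U_{i+1}(A)$ at time $\beta-(i+1)\Delta$, no node of $U_i(A)$ can be reached within time $\Delta$. The same halving argument shows that $U^*:=\{t:w(U_h(\{t\}))<\mu\}$ has weight less than $\mu$.

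For $s\notin S^*$ and $t\notin U^*$, apply the assumption to $S_h(\{s\})$ and $U_h(\{t\})$ at time $\alpha+h\Delta$, and concatenate the three journeys. ∎

We can now prove the main result.

**Theorem 1.** *Consider any network. Suppose that all flow is released by time $H$, and that $D=D^1+\dots+D^k$, where each table $D^i$ is of one of the following types:*

- *(a) it is bounded by $H$-linked weights, which may depend on $i$;*
- *(b) it is $H$-routable and supported on one row or one column.*

*Then every Nash flow over time has makespan $O(kH\log n\log^2Q)$. If all tables are of type (b), the makespan is $O(kH\log^2Q)$.*

*Proof.* Put $\Delta:=110\,kH\ln Q$. Let $\alpha\ge H$ be a time with $W(\alpha)\ge kH\nu_{\min}/Q$, and let $\beta:=\alpha+(2h+1)\Delta$. We claim that $W(\beta)\le W(\alpha)/2$.

Set $\mu:=W(\alpha)/(6k)$. Since $Q\ge3$, we have

$$\mu\ge\frac{H\nu_{\min}}{6Q}\ge\frac{2H\nu_{\min}}{Q^4}\qquad\text{and}\qquad\Delta>2H(1+54k\ln Q).$$

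As $W$ is nonincreasing after time $H$, Lemma 4 applies with these values of $\mu$ and $\Delta$ at every starting time $\theta\ge\alpha$. Call a pair $(s,t)$ *late* if $\ell_{s,t}(\alpha)>\beta$. We show that late pairs have total volume less than $3\mu$ in each $D^i$.

Let $D^i$ be bounded by $H$-linked weights $w$. If $w(V)<3\mu$, there is nothing to prove. Otherwise, let $S$ and $U$ have weight at least $\mu$. The table with entries $\mu w_sw_t/(w(S)w(U))$ on $S\times U$ has volume $\mu$ and is bounded by $w$, so it is $H$-routable. Lemma 4 thus provides the assumption of Lemma 5. Every late pair starts in $S^*$ or ends in $U^*$, and these pairs have volume less than $2\mu$.

Let $D^i$ be $H$-routable and supported on row $s$, and put $U:=\{t:\ell_{s,t}(\alpha)>\alpha+\Delta\}$. By Lemma 4, the restriction of $D^i$ to $\{s\}\times U$ has volume less than $\mu$. For a table supported on column $t$, use $S:=\{s:\ell_{s,t}(\alpha)>\alpha+\Delta\}$ and $U:=\{t\}$ instead.

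By Lemma 1, only commodities of late pairs can still be in the network at time $\beta$. Hence $W(\beta)\le3k\mu=W(\alpha)/2$, as claimed. If all tables are of type (b), the argument already works with $\beta=\alpha+\Delta$.

Each $D^i$ is $H$-routable and has zero diagonal, so $W(H)\le kH\nu(E)\le kHQ\nu_{\min}$. After at most $\lceil2\log_2Q\rceil$ halvings, the volume is at most $kH\nu_{\min}/Q$. From then on, every waiting time is at most $kH/Q$ by (3). Every commodity has a path of transit time at most $H$ with fewer than $Q$ arcs. By Lemma 1, all flow therefore arrives within a further $(k+1)H$ time units. The makespan is at most

$$H+\lceil2\log_2Q\rceil(2h+1)\Delta+(k+1)H,$$

and the factor $2h+1$ can be omitted if all tables are of type (b). ∎

## 7. Consequences for the price of anarchy.

All flow is released by time $\mathrm{OPT}$, and every table dominated by $D$ is $\mathrm{OPT}$-routable. We combine these facts with Theorem 1.

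### 7.1. Few origins and destinations.

**Corollary 1.** *In any network, suppose that $k$ rows and columns in total cover the support of $D$. Then the price of anarchy is $O(k\log^2Q)$. This applies in particular to instances with $k$ origins, $k$ destinations or $k$ commodities.*

*Proof.* Split $D$ into $k$ tables of type (b) with $H=\mathrm{OPT}$. ∎

### 7.2. Trip tables of low rank.

**Corollary 2.** *Let $A=A^1+\dots+A^k$ be a sum of tables of rank one, and suppose that $\varepsilon A_{st}\le D_{st}\le A_{st}$ for some $\varepsilon\in(0,1]$ and all $s\ne t$. If the network is two-way, or if every $A^i$ is symmetric, then the price of anarchy is $O(\varepsilon^{-1}k\log n\log^2Q)$.*

*Proof.* Every $A^i$ is $(\mathrm{OPT}/\varepsilon)$-routable. By Lemma 2, it is bounded by $(6\,\mathrm{OPT}/\varepsilon)$-linked weights. Write $D=\sum_iD^i$ with $0\le D^i\le A^i$ and apply Theorem 1. ∎

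In two-way networks, the case $k=1$ covers gravity models $D_{st}=a_sb_t\gamma_{st}$ with deterrence factors $\gamma_{st}\in[\varepsilon,1]$.

### 7.3. Rapidly mixing networks.

Suppose that at every node $v$ the total incoming and the total outgoing capacity have the same value $c_v>0$. The *lazy random walk* stays at $v$ with probability $1/2$ and takes each outgoing arc $e$ with probability $\nu_e/(2c_v)$.

**Corollary 3.** *Suppose in addition that all transit times are equal. Suppose also that after $m$ steps, from any start, the walk is at each node $v$ with probability at least $c_v/(2\nu(E))$. Then the price of anarchy is $O(m\log n\log^2Q)$ for every trip table.*

*Proof.* Since $D$ is $\mathrm{OPT}$-routable, it is bounded by $w:=\mathrm{OPT}\cdot c$, and the common transit time is at most $\mathrm{OPT}$. Let the mass $2w$ follow the walk for $m$ steps. This mass is stationary, so arc $e$ receives load $m\,\mathrm{OPT}\,\nu_e$. The resulting table dominates $ww^\top/w(V)$, which is therefore $m\,\mathrm{OPT}$-routable. By Lemma 2, $w$ is $2m\,\mathrm{OPT}$-linked, and Theorem 1 applies. ∎

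With unit capacities and transit times, bounded-degree expanders have $m=O(\log n)$ and $Q=O(n)$, which gives $O(\log^4n)$. Hypercubes also have polylogarithmic $m$, and hence a polylogarithmic price of anarchy.

## 8. Lower bounds.

### 8.1. Common origin.

**Proposition 1.** *There are two-way networks with a common origin whose price of anarchy is $\Omega(\log Q)$, for arbitrarily large $Q$.*

*Proof.* Take a two-way path $v_0,\dots,v_K$ with zero transit times, whose $i$-th edge has capacity $2^{-i}$. Commodity $i$ sends volume $2^{-i}$ from $v_0$ to $v_i$ and is released during $[(i-1)/K,i/K)$. The table is $2$-routable, so $\mathrm{OPT}\le6$. Sending all flow along the unique paths is a Nash flow. By FIFO, commodity $i+1$ reaches $v_i$ only when commodity $i$ has arrived completely. It then needs at least one time unit to pass its last arc. The makespan is thus at least $K$, while $Q=O(2^K)$. ∎

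### 8.2. Sums of many tables.

**Theorem 2.** *For every integer $k\ge3$ there are a number $H$ and an instance on a two-way network with $Q\le k^{O(1)}$ such that:*

1. *all flow is released by time $H$, and $D$ is $H$-routable;*
2. *$D$ is a sum of $k$ tables, each bounded by $H$-linked weights;*
3. *some Nash flow over time has makespan at least $kH/9$.*

*In particular, the price of anarchy is at least $k/27=Q^{\Omega(1)}$.*

The network is a ring of $k$ *stations*. Traffic that passes a station clockwise maintains a moving queue, which closes the station in the counterclockwise direction. Every particle has a short counterclockwise route, finds it closed, and travels around the ring instead.

We first build a *template* with prescribed routes. We then connect many copies of it so that these routes become fastest routes. The parameters are

$$L:=k-1,\quad B:=8L,\quad R:=2B+2,\quad N:=LR,\quad \eta:=5NB,\quad \Theta:=4N\eta .$$

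Every arc below comes with an opposite arc of the same transit time and capacity.

**Platoons and bottlenecks.** A *platoon* is one unit of flow that passes each node of its route at a constant rate during an interval. The length of this interval is its current *duration*.

A *bottleneck* of type $d\ge2$ and time $\sigma$, for groups of $g$ platoons, is an arc with transit time $0$ and capacity $g/d$. It is used by a leading group and possibly by a following group:

| Group | Enters during | Leaves during | Duration |
|---|---|---|---|
| leading | $[\sigma-d+1,\ \sigma)$ | $[\sigma-d+1,\ \sigma+1)$ | $d-1\to d$ |
| following | $[\sigma,\ \sigma+d+1)$ | $[\sigma+1,\ \sigma+d+1)$ | $d+1\to d$ |

Indeed, the leading group builds up a waiting time of exactly $1$ by time $\sigma$. If there is a following group, the waiting time then falls at rate $1/(d+1)$ and vanishes just as the last of that group enters. In either case

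$$T_e(\sigma)=\sigma+1,\tag{6}$$

and no particle waits longer than $1$. We give the tail and the head of the bottleneck the *labels* $\sigma$ and $\sigma+1$.

**Convoys.** Each station has an entrance and an exit. A *link* of capacity $1$ and transit time $\Theta-R\eta$ leads from its exit to the entrance of the next station. All stations are built identically.

For each multiple $c$ of $B$ with $0\le c<L\Theta$, a station is visited by a *convoy* $c$ of $B$ platoons. Its platoon $i\in\{0,\dots,B-1\}$ passes the entrance during

$$[c+i,\ c+i+a(c)),\qquad\text{where } a(c):=1+\lfloor2c/\Theta\rfloor\le B/4 .$$

Convoys with $c<\Theta$ are released at this entrance. If $c+\Theta<L\Theta$, the convoy continues as convoy $c+\Theta$ of the next station. Otherwise it is *final* and ends at the exit. Thus every platoon visits $L$ stations.

**Stations.** Convoy $c$ leads through its own bottlenecks of all types $d$ with $a(c)<d\le B+1$. For $d\le B/2$, its two halves form two groups with one bottleneck each. For $d>B/2$, it forms one group. These bottlenecks have time $c+d\eta+o$, with an offset $o$ chosen as follows.

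The types with $B/4<d\le B$ account for exactly $B$ bottlenecks per convoy, all of capacity at least $1$. We call them *main* and give them the offsets $0,\dots,B-1$, in the same way for all convoys. All other offsets are $0$.

Every integer $\sigma\in[R\eta,L\Theta)$ is the time of exactly one main bottleneck of the station. To see this, note that $\sigma\bmod B$ determines the offset, hence the type and the group, and that $c=\sigma-o-d\eta$ is then a valid convoy. We glue these bottlenecks into a path

$$v_{R\eta},\ v_{R\eta+1},\ \dots,\ v_{L\Theta},$$

in which the bottleneck of time $\sigma$ leads from $v_\sigma$ to $v_{\sigma+1}$. The entrance is $v_{L\Theta}$ and the exit is $v_{R\eta}$, so the bottlenecks point counterclockwise. Every remaining bottleneck has two end nodes of its own. We write $\langle y\rangle$ for the point of $[R\eta,L\Theta]$ closest to $y$.

**Routes.** Within a station, platoon $i$ of convoy $c$ makes the following stops.

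- *Stop $0$.* It runs from the entrance along the path to $v_{\langle c+2B\rangle}$.
- *Stops $p=1,\dots,B+1$.* If $p>a(c)$, it leads through its bottleneck of type $p$. Otherwise it passes a private node with label $c+p\eta$, during an interval that ends at this label.
- *Stops $p=R-d$ for $d=B,\dots,1$.* If the convoy is not final and $d\ge a(c)+2$, its group follows the corresponding group of convoy $c':=c+(R-2d)\eta$ through that group's bottleneck of type $d$. Otherwise it passes a private node with label $c+p\eta$, during an interval that begins at this label.
- *Stop $R$.* It reaches $v_{\langle c+R\eta\rangle}$ during an interval that begins at $c+R\eta+i$, and runs along the path to the exit.

The bottlenecks in the third item exist. Indeed, $c<c'\le c+\Theta/2<L\Theta$, and so $a(c')\le a(c)+1<d$. Each bottleneck has at most one following group, since $c'$ and $d$ determine $c$.

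The duration of the platoon rises from $a(c)$ to $B+1$. Unless the convoy is final, it then falls to $a(c)+2=a(c+\Theta)$, as required at the next station.

Consecutive stops are joined by a private *connector* of capacity $1$. Its transit time is the shift between the intervals prescribed at its two ends, which have equal length. All intervals at stop $p$ begin within $B$ of $c+p\eta$. Hence all connectors have transit time in $[\eta-2B,\eta+2B]$. This completes the template.

**Lemma 6.** *The prescribed routes and intervals form a feasible flow with queues only at the bottlenecks. A particle that starts at the exit of a station at time $R\eta$ or later, and stays within the station, cannot reach the entrance before time $L\Theta$.*

*Proof.* Consider platoons whose intervals begin at consecutive integers and have nondecreasing integer durations. Their total rate is at most $1$. Indeed, if the earliest platoon present has duration $d$, then at most $d$ platoons are present, each with rate at most $1/d$.

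This applies to the stream entering a station and to the stream leaving it. At time $\theta$, the entering stream uses only path nodes with labels at least $\langle\theta\rangle$, and the leaving stream only those with labels at most $\langle\theta\rangle$. So the two streams never use an arc simultaneously. Hence clockwise path arcs and links carry rate at most $1$. So do connectors, and none of these arcs has a queue. The bottlenecks behave as described above.

For the second claim, let $\lambda_v:=\langle\text{label of }v\rangle$. It suffices to show that $T_e(\lambda_u)\ge\lambda_v$ for each arc $e=uv$ of the station. This is trivial if $\lambda_v\le\lambda_u$. For a bottleneck with $\lambda_v>\lambda_u$, it is (6).

For the connectors of a platoon, give stops $0$ and $R$ the provisional labels $c+2B$ and $c+R\eta$. Labels then increase along every connector, which settles the opposite arcs. The interval of the platoon

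- ends no later than the label at stop $0$,
- ends at the label at every node of stops $1,\dots,B+1$,
- begins at the label at every node of stops $B+2,\dots,R-1$, and
- begins no earlier than the label at stop $R$.

So the transit time of each connector is at least the increase of the label along it. Applying $\langle\cdot\rangle$ can only reduce this increase. ∎

**Forcing the routes.** We use points on a parabola, as in constructions of graphs with unique paths that go back to Behrend [1] and Hesse [13]. Each platoon $\pi$ has $N$ connectors, numbered $0,\dots,N-1$ along its route. Number the pairs $(\pi,z)$ with $z\in\mathbb Z_{2N+1}$ by distinct integers $\kappa(\pi,z)\in\{1,\dots,K\}$, where $K:=k\Theta(2N+1)$. Put $M:=NK^2+1$.

Take one copy of the template, called a *sheet*, for each $(z,y)\in\mathbb Z_{2N+1}\times\mathbb Z_M^2$. Reattach the connectors, together with their opposite arcs, as follows. The copy of connector $i$ of platoon $\pi$ that starts in sheet $(z,y)$ ends in sheet

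$$\big(z+1,\ y+(\kappa,\kappa^2)\big),\qquad\text{where }\kappa=\kappa(\pi,z-i).$$

For each connector, this is a permutation of the sheets. We release one copy of each platoon in every sheet, as a commodity of its own. Then every copy of an arc has the same total inflow, and thus the same exit times, as in the template.

Finally, we add one *hub* to each station and join it to all copies of the exit by arcs of capacity $1$ and transit time $\Theta$. These arcs carry no flow. If we give the hub the label $R\eta$, the proof of Lemma 6 applies to the union of all copies of a station and its hub. The network has size polynomial in $k$ and capacities in $[1/2,B]$, so $Q\le k^{O(1)}$.

**Lemma 7.** *The resulting flow is a Nash flow over time.*

*Proof.* By symmetry, consider a copy of a platoon $\pi$ that starts at station $0$ in sheet $(z,y)$. With $\kappa:=\kappa(\pi,z)$, it ends at station $L-1$ in sheet $(z+N,\ y+N(\kappa,\kappa^2))$. Its particles arrive by time $L\Theta+R\eta+B$, and their travel time is at most

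$$(L-1)(\Theta-R\eta)+N(\eta+2B+1).\tag{7}$$

Let $P$ be any path between the same two nodes. We show that $P$ is slower or is the prescribed route.

Suppose first that $P$ avoids all copies of one of the $L-1$ links on the clockwise way from station $0$ to station $L-1$. Then $P$ crosses station $L$ counterclockwise, including both adjacent links. It reaches the exit of that station no earlier than $\Theta-R\eta\ge R\eta$. By Lemma 6, it reaches the destination no earlier than

$$L\Theta+\Theta-R\eta>L\Theta+R\eta+B .$$

We may therefore assume that $P$ uses a copy of each of these $L-1$ links. By the choice of parameters,

$$\min\{\Theta-R\eta,\ (N+1)(\eta-2B)\}>N(\eta+2B+1).$$

So the transit time of $P$ exceeds (7) if it uses a further link, a hub, or more than $N$ connectors in either direction. Assume that it does none of these.

The first coordinate of the sheet must change by $N$ modulo $2N+1$. Hence $P$ uses exactly $N$ connectors, all forwards. Their numbers $\kappa_0,\dots,\kappa_{N-1}$ satisfy

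$$\sum_i\kappa_i=N\kappa,\qquad\sum_i\kappa_i^2=N\kappa^2$$

modulo $M$, and therefore as integers. It follows that $\sum_i(\kappa_i-\kappa)^2=0$. Thus all these connectors belong to $\pi$. The one in position $i$ starts at first coordinate $z+i$, so it is connector $i$ of $\pi$.

Without connectors and hubs, a sheet consists of a two-way cycle containing $k$ links, some isolated two-way edges, and some isolated nodes. Each part of the prescribed route within one sheet uses at most one link. Any other path between the ends of that part goes the other way around the cycle and uses at least $L$ links. Hence $P$ is the prescribed route.

It remains to check that the arcs of the route are active. Suppose that a particle in the interior of the platoon could reach an intermediate node earlier than prescribed. It could then join an earlier particle of the platoon there and arrive strictly earlier at the destination. We have just excluded this, so Definition 1 is satisfied. ∎

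*Proof of Theorem 2.* Put $H:=6\Theta$. All flow is released by time $\Theta+1$. The Nash flow of Lemma 7 has makespan at least $L\Theta\ge kH/9$.

Let $D^i$ consist of the commodities that start at station $i$. They end at station $i-2$, with indices modulo $k$. The table $D^i$ is bounded by the weights $w^i$ that equal $\Theta$ on all copies of the entrance of station $i$ and of the exit of station $i-2$, and vanish elsewhere.

Join each weighted node to the hub of station $i-2$. An exit uses its hub arc. An entrance first moves counterclockwise along the cycle of its sheet, through station $i-1$, to the exit of station $i-2$. These paths have transit time at most $3\Theta$ and use only capacities of at least $1$. Each arc lies on at most two of them, and no two use opposite arcs.

Any table bounded by $w^i$ can thus be routed to the hub along these paths and back along their reverses. The loads are at most $2\Theta$ and the transit times at most $6\Theta$, so $w^i$ is $H$-linked. Each arc is used for at most two values of $i$, so $D$ is $H$-routable as well. Hence $\mathrm{OPT}\le3H$. ∎

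The same example shows that Corollary 2 needs a symmetry assumption on the network or on the table.

**Corollary 4.** *There are directed networks with trip tables of rank one whose price of anarchy is $Q^{\Omega(1)}$, for arbitrarily large $Q$.*

*Proof.* In the instance above, give each commodity $j$ a private origin $s'_j$ and a private destination $t'_j$, attached by one-way arcs $s'_js_j$ and $t_jt'_j$. For all $i\ne j$, add a one-way arc $s'_it'_j$ and a commodity that uses it at rate $1$ during $[0,1)$. All new arcs have capacity $1$ and transit time $0$.

The new arcs have no queues and offer the original commodities no new routes. Hence we still have a Nash flow with makespan at least $kH/9$. The table is still $H$-routable, and $Q$ is still polynomial in $k$. The table equals $1$ on all pairs $(s'_i,t'_j)$ and $0$ elsewhere, so it has rank one. ∎

## 9. Conclusion and further research.

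Multi-commodity Nash flows over time have no global FIFO order, but their makespan can still be controlled. The queues along any one front exceed the volume in the network by essentially at most a logarithmic factor. In the hose model, polylogarithmically many rounds of such estimates account for all commodities. Theorem 2 shows the limit of this approach, since the same traffic can hold back $k$ different fronts as it passes them in turn.

**Open problems.** For tables of rank one in two-way networks, our bounds leave a gap between $\log Q$ and $\log n\log^2Q$. Our polynomial lower bound relies on many interwoven sheets, and it would be interesting to know whether planar two-way networks have a price of anarchy polylogarithmic in $Q$ for all trip tables. Finally, Theorem 1 concerns exact equilibria and a bounded release period. We do not know whether it extends to approximate equilibria, or whether unending inflow at a small enough fraction of a hose bound keeps all queues bounded with only a polylogarithmic loss.

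## Appendix. Technical proof.

*Proof of Lemma 1.* Fix $j$ and $e=uv$, and omit the index $j$, so that all rates below belong to this commodity. By Definition 1, no flow enters $e$ before $\ell_u(0)$. Hence $x_e(0)=0$.

By (1) and $\ell_v\le T_e\circ\ell_u$, we have $F_e^-(\ell_v(\phi))\le x_e(\phi)$. For the converse, suppose that $x_e(\phi)>0$. Let $\theta^*$ be the essential supremum of the times before $\ell_u(\phi)$ with positive inflow. Almost every such time is $\ell_u(\phi')$ for some $\phi'<\phi$ for which $e$ is active, and so its exit time is $\ell_v(\phi')\le\ell_v(\phi)$. By continuity, $T_e(\theta^*)\le\ell_v(\phi)$. Therefore

$$x_e(\phi)=F_e^+(\theta^*)=F_e^-(T_e(\theta^*))\le F_e^-(\ell_v(\phi)).$$

Integrating flow conservation at each node $v\ne t_j$ up to time $\ell_v(\phi)$ now proves the first statement.

For a nondecreasing Lipschitz function $\ell$, the derivative $\ell'$ vanishes almost everywhere on the preimage of any null set. The chain rule thus applies almost everywhere to both expressions for $x_e$, with a product read as zero when $\ell'=0$. This gives the two formulas for $x'_e$. If $x'_e>0$, they imply $\ell'_u>0$ and $x'_e\le\nu_e\ell'_v$.

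If $e$ is not active at $\phi$, then $\ell_v(\phi')<T_e(\ell_u(\phi))$ for all $\phi'$ slightly larger than $\phi$. By (1), this gives $x_e(\phi')\le x_e(\phi)$, so $x'_e(\phi)=0$ wherever the derivative exists. If $e$ is active, the nonnegative function $T_e\circ\ell_u-\ell_v$ vanishes at $\phi$, and so does its derivative wherever it exists. Hence $\ell'_v=T'_e(\ell_u)\ell'_u$ for almost all $\phi$ with $x'_e(\phi)>0$. ∎
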